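# CERTIFYING CONSTRAINTS LEARNED FROM HUMAN FEEDBACK ON UNSEEN TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In constraint learning from human feedback (CLHF), a noisy binary label reports on the largest of $N$ unknown cumulative costs. The existing guarantee controls the learned decision function only on trajectories that have already been labeled. We strengthen it to a one-sided bound at every trajectory, with no coverage assumption. For $D$ cost features, fixed $N$ and fixed relative accuracy, the resulting lower confidence bound is loose in $\widetilde O(D^{N+1})$ rounds against any adaptive trajectory generator. We prove that the exponent $N+1$ is optimal. Bounds based on the eluder dimension are exponential already for $N=2$. If trajectories may be labeled repeatedly, the optimal number of loose rounds is about $\binom DN$. As a consequence, we obtain an algorithm that explores while satisfying the unknown chance constraint in every episode.

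## 1 INTRODUCTION

Safety requirements are often easier to recognize than to write down, which makes it attractive to learn them from labeled trajectories. *Foundation of Scalable Constraint Learning from Human Feedback* (Anonymous; FSCL below) proposes to fit such labels by a maximum of cumulative costs. Its main theorem bounds the squared error of the fit on an adaptively collected dataset.

A learner that changes its policy meets trajectories outside that dataset. Remark 1 of FSCL therefore leaves safe active exploration open, naming the lack of a pessimistic estimate as the obstacle. The standard route from in-sample to out-of-sample error is the eluder dimension (Russo and Van Roy, 2013), but it is exponential for this class.

In Section 3, we show that every pessimistic estimate can be loose exponentially often, so only the optimistic side can be certified.

In Section 4, we prove our main result, a strengthening of Theorem 1 of FSCL to all trajectories, and a lower bound that matches its dependence on the dimension. We also give an efficient estimator for repeated labels.

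In Section 5, we show that an optimistic estimate is enough for safe exploration.

## 2 BACKGROUND AND NOTATIONS

We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $\|u\|_V^2=u^\top Vu$. TV denotes total variation distance, and $\zeta\in(0,1)$ is a failure probability.

### 2.1 Chance-Constrained MDPs (C-CMDPs)

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, horizon $H$, kernel $P$, a known initial distribution and known rewards in $[-1,1]$. Policies may be randomized and history dependent, and $v^\pi$ is the expected return of $\pi$. The set of trajectories is $\mathcal T$, and $T$ is a random trajectory.

A known feature map $\phi:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R^D$ satisfies $\|\phi\|_1\le1$. Put $x(\tau)=\sum_h\phi(s_h,a_h,s_{h+1})$. In the *tabular* case, which is the setting of FSCL, $\phi$ is the one-hot encoding of the possible transitions. For unknown costs $c_1,\dots,c_N\in[-1,1]^D$, let
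$$\nu(\tau)=\max_{n\in[N]}\langle c_n,x(\tau)\rangle .$$
A trajectory is unsafe if $\nu(\tau)>0$. The C-CMDP asks to maximize $v^\pi$ subject to $\mathbb P^\pi(\nu(T)>0)\le\delta$.

### 2.2 Learning from Trajectory Feedback

In round $k$, a generator chooses $\tau_k$ using the whole past, and a label $y_k\in\{\pm1\}$ is drawn from $\rho(\cdot|\tau_k)$. The hypothesis class $\mathcal H$ is any set of functions $d:\mathcal T\to[-H,H]$ of the form
$$d(\tau)=\max_{m\in[M]}\langle \widehat c_m,x(\tau)\rangle,\qquad\|\widehat c_m\|_\infty\le W,$$
where $W\ge1$. The parameterized costs of FSCL are covered by tabular features and $W=H$. Let $\mathcal N_\alpha$ be the sup-norm $\alpha$-covering number of $\mathcal H$, and set
$$G=2WH,\qquad\Lambda=\binom{D+M}{M}.$$
Throughout, we impose the same condition on the loss as FSCL.

**Assumption 1.** *On $[-H,H]$, the loss $\ell$ is differentiable, $|\ell'|\le L$, and $\ell(t)\ge\ell(t')+\ell'(t')(t-t')+\sigma(t-t')^2$ with $\sigma>0$.*

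The target is $d^\star(\tau)=\arg\min_{|t|\le H}\mathbb E[\ell(Yt)\mid\tau]$. Define
$$K\mathfrak R_K(d)=\sum_{k\le K}\ell(y_kd(\tau_k)),\qquad KL_{2,K}(d,d^\star)=\sum_{k\le K}(d(\tau_k)-d^\star(\tau_k))^2 .$$

Our running example is the *linear model*, where $\rho(+1|\tau)=(1+\nu(\tau)/H)/2$, $\ell(t)=(H-t)^2$, and $\mathcal H$ consists of all possible $\nu$. Here $d^\star=\nu$, $M=N$, $W=\sigma=1$ and $L=4H$. Logistic labels with the logistic loss also give $d^\star=\nu$.

**Definition 1.** *Let $d_k:\mathcal T\to\mathbb R$ be computed from the first $k$ rounds. The sequence is an* optimistic estimate *if, for every target in the model and every generator, with probability at least $1-\zeta$ we have $d_k\le d^\star$ on $\mathcal T$ for all $k$. It is* pessimistic *if the same holds with $d_k\ge d^\star$. Round $k$ is a* $\gamma$-miss *if $|d^\star(\tau_k)-d_{k-1}(\tau_k)|>\gamma$.*

## 3 WHICH SIDE CAN BE CERTIFIED?

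The two kinds of estimate behave very differently, as Table 1 shows.

Table 1: Worst-case number of $\gamma$-misses in the tabular linear model, for fixed $N\ge2$, fixed $\gamma/H\le1/(10N)$, and $\zeta\le1/4$.

| Labels per round | Pessimistic | Optimistic |
|---|---|---|
| One | at least $e^{\Omega(H)}$ | $\widetilde\Theta(D^{N+1})$ |
| Polynomially many | at least $e^{\Omega(H)}$ | between $(1-\zeta)\binom DN$ and $(1+\epsilon)\binom{D+N}N$ |

Two of the lower bounds hold even without noise. They are proven in Appendix A.

**Proposition 1.** *Consider the tabular linear model, and suppose that $\nu(\tau_k)$ is revealed exactly after round $k$.*

*(a) There is an instance with $N=2$ and $D=2H$ on which every pessimistic estimate makes at least $(1-\zeta)e^{H/8}$ expected $\gamma$-misses, for any $\gamma<H/4$.*

*(b) If $N\le\min\{D,H\}$, there is an instance on which every optimistic estimate makes at least $(1-\zeta)\binom DN$ expected $\gamma$-misses, for any $\gamma<\lfloor H/N\rfloor$.*

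By part (a), no argument that controls a two-sided confidence width can give a polynomial bound. This includes the eluder dimension argument.

## 4 CLHF WITH GUARANTEES AT EVERY TRAJECTORY

### 4.1 Proposed Estimate

Fix $\alpha>0$ and let $\beta_K=\alpha LK+\frac{L^2}{\sigma}\log\frac{\mathcal N_\alpha}{\zeta}$. We use the lower envelope of the near-minimizers of the empirical risk:
$$\mathcal C_K=\Big\{d\in\mathcal H:K\mathfrak R_K(d)\le\inf_{d'\in\mathcal H}K\mathfrak R_K(d')+\beta_K\Big\},\qquad\underline d_K(\tau)=\inf_{d\in\mathcal C_K}d(\tau).$$

Visit counts will be replaced by a design matrix on pairs of a trajectory and a value. For $|t|\le H$, let
$$\psi(\tau,t)=\Big(\frac{(t,x(\tau))}{2H}\Big)^{\otimes M}.$$
This tensor has norm at most one. It lies in the $\Lambda$-dimensional space of symmetric tensors, on which all matrices in this section act. Put $\psi^\star(\tau)=\psi(\tau,d^\star(\tau))$ and
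$$V_K=(D+1)^{-M}I+\sum_{k\le K}\psi^\star(\tau_k)\psi^\star(\tau_k)^\top,\qquad b_K(\tau)=\|\psi^\star(\tau)\|^2_{V_K^{-1}}.$$
The learner does not need $b_K$ to form $\underline d_K$.

### 4.2 Theoretical Analysis

Our main result is proven in Appendix B.

**Theorem 1.** *Let $\Delta_K(d)=\beta_K+K\mathfrak R_K(d)-K\mathfrak R_K(d^\star)$. For any generator, the following hold.*

*(a) With probability at least $1-\zeta$, for all $d\in\mathcal H$, $K\ge0$ and $\tau\in\mathcal T$,*
$$KL_{2,K}(d,d^\star)\le\frac{2\Delta_K(d)}\sigma,\tag{1}$$
$$\Big(\frac{(d^\star(\tau)-d(\tau))_+}{G}\Big)^{2M}\le b_K(\tau)\Big(1+\frac{2\Delta_K(d)}{\sigma G^2}\Big).\tag{2}$$

*(b) For every sequence of trajectories, $\sum_{k\le K}\min\{1,b_{k-1}(\tau_k)\}\le2\Lambda\log(1+M!K)$.*

*(c) If $d^\star\in\mathcal H$, then on the event of (a), for all $K$ we have $\underline d_K\le d^\star$ on $\mathcal T$ and*
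$$\sum_{k\le K}\Big(\frac{d^\star(\tau_k)-\underline d_{k-1}(\tau_k)}{G}\Big)^{2M}\le2\Lambda\Big(1+\frac{4\beta_K}{\sigma G^2}\Big)\log(1+M!K).\tag{3}$$

Inequality (1) is Theorem 1 of FSCL, rearranged. Inequality (2) extends it to unlabeled trajectories under the same hypotheses. Part (c) then removes the need for a diverse dataset.

To read (3), take the linear model with $K$ rounds and $\alpha=H/K$. A grid on the costs gives $\mathcal N_\alpha\le(K+1)^{ND}$. The number of $\gamma$-misses is therefore at most
$$2\binom{D+N}{N}\Big(\frac{2H}\gamma\Big)^{2N}\Big(5+16ND\log(K+1)+16\log\frac1\zeta\Big)\log(1+N!K).\tag{4}$$

This multiplies a geometric factor of order $D^N$ by a statistical factor of order $D$. The next theorem, proven in Appendix C, shows that the product is necessary.

**Theorem 2.** *Let $n\ge\max\{10^4,N\}$, $D=3n+1$, $H=Nn$, $0<\gamma\le H/(10N)$ and $\zeta\le1/4$. In the tabular linear model with one label per round, there are an instance, a generator and an integer*
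$$K\ge10^{-6}\binom n{N-1}\frac{n^2H^2}{\gamma^2}$$
*such that every optimistic estimate makes at least $K/2$ expected $\gamma$-misses in the first $K$ rounds.*

**Remark 1.** For fixed $N$ and $\gamma/H$, Theorem 2 matches (4) up to logarithms. For $N\ge2$ the powers of $H/\gamma$ differ, and we do not close that gap.

### 4.3 An Efficient Estimate from Repeated Labels

Suppose now that the current trajectory may be labeled several times independently, and that there are at most $K$ rounds. The routine $\mathrm{Measure}(\tau,u)$ collects $\lceil2L^2\log(4K/\zeta)/(\sigma u)^2\rceil$ labels $y_i$ of $\tau$ and returns $\arg\min_{|t|\le H}\sum_i\ell(y_it)$.

For $\gamma\in(0,H]$ and $\epsilon\in(0,1]$, set
$$\kappa=\Big(\frac\gamma{2G}\Big)^{2M},\quad Q=\frac{2(D+1)^M}\kappa,\quad B=(2Q)^{1/\epsilon},\quad\eta=G\sqrt{\frac\kappa{4\Lambda B}},$$
and let $\mathcal Y=(\eta\mathbb Z\cap[-H,H])\cup\{\pm H\}$.

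**Algorithm 1: Lifted optimistic estimate**

Start with $V=I/(BQ)$. At all times, the estimate is
$$\underline d(\tau)=\max\Big(\{-H\}\cup\{t\in\mathcal Y:\|\psi(\tau,t)\|^2_{V^{-1}}\le B\}\Big)-\frac\gamma2 .$$
On receiving $\tau$:

1. If $\mathrm{Measure}(\tau,\gamma/8)\le\underline d(\tau)+7\gamma/8$, do nothing.
2. Otherwise *update*: round $\mathrm{Measure}(\tau,\eta/2)$ to the nearest $\widehat t\in\mathcal Y$, and add $\psi(\tau,\widehat t)\psi(\tau,\widehat t)^\top$ to $V$.

**Theorem 3.** *Let $d^\star\in\mathcal H$. For any generator, with probability at least $1-\zeta$, Algorithm 1 keeps $\underline d\le d^\star$ on $\mathcal T$, updates at every $\gamma$-miss, and updates fewer than $(1+\epsilon)\Lambda$ times.*

The proof is in Appendix D. The bound does not depend on $K$, $H$ or $\gamma$. When $M=N=o(\sqrt D)$, we have $\Lambda=(1+o(1))\binom DN$, so by Proposition 1(b) the leading constant is optimal as $\epsilon,\zeta\to0$.

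For fixed $M$ and $\epsilon$, a round uses polynomially many labels and arithmetic operations, and at most two scalar convex minimizations. No optimization over $\mathcal H$ is required.

## 5 SAFE EXPLORATION ALGORITHM FOR C-CMDPs

We assume that $d^\star\in\mathcal H$ and that $d^\star(\tau)>0$ exactly when $\nu(\tau)>0$. Both conditions hold in the examples of Section 2.2. The learner knows $\xi>0$ and a baseline $\pi_0$ with $\mathbb P^{\pi_0}(\nu(T)>0)\le\delta-\xi$. It may request labels only for trajectories that it executes.

The benchmark is
$$v^\star_\gamma=\max\{v^\pi:\mathbb P^\pi(d^\star(T)>-\gamma)\le\delta\}.$$
This is the optimal value of the C-CMDP if $d^\star$ takes no value in $(-\gamma,0]$. The regret $\mathrm{Reg}_K$ is $Kv_\gamma^\star$ minus the expected total return of $K$ episodes. An episode is *safe* if its conditional probability of an unsafe trajectory, given all earlier episodes and labels, is at most $\delta$.

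Let $n(s,a)$ be the largest power of two not exceeding the number of recorded visits to $(s,a)$, or zero if there are none. Let $\widehat P(\cdot|s,a)$ be the empirical law of the first $n(s,a)$ recorded successors. Define
$$C=2|\mathcal S|+2\log\frac{|\mathcal S||\mathcal A|HK}\zeta,\qquad w(s,a)=\min\Big\{1,\sqrt{\frac C{n(s,a)}}\Big\},$$
along with $w(\tau)=\min\{1,\sum_hw(s_h,a_h)\}$ and $\iota=\log(K/\zeta)$. The set $\mathcal P$ consists of the kernels within $w(s,a)/2$ of $\widehat P$ in TV at each pair with $w(s,a)<1$. If $P$ is known, take $\mathcal P=\{P\}$ and $w=0$, and record nothing.

**Algorithm 2: Safe optimistic exploration**

Run Algorithm 1 with $\epsilon=1$, and repeat the following epoch.

1. Put $U=\{\tau:\underline d(\tau)>-\gamma\}$. Choose $\pi$ and $P'\in\mathcal P$ to maximize the return under $P'$, subject to $U$ having probability at most $\delta$ under $(\pi,P')$. If this is infeasible, take $\pi=\pi_0$. Set $j=0$.
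2. Let $u_j=\min\{1,4\iota/j\}$, with $u_0=1$. With probability $u_j/(\xi+u_j)$, play $\pi_0$ for one episode and repeat this step. Otherwise play $\pi$ for one episode, which we call a *trial*.
3. Give the trial's trajectory $\tau$ to Algorithm 1, record its transitions, and toss a coin with heads probability $w(\tau)$.
4. End the epoch if Algorithm 1 updates, the coin shows heads, or some $n(s,a)$ changes. Otherwise increase $j$ by one and return to step 2.

A policy that exceeds the risk budget tends to end its epoch quickly. The age of the epoch therefore does the job of a pessimistic estimate.

**Theorem 4.** *Let $K\ge3$ and $\zeta\le1/K$. With probability at least $1-3\zeta$, all $K$ episodes of Algorithm 2 are safe. Whenever the benchmark is feasible,*
$$\mathrm{Reg}_K=O\Big(\frac{H\iota^2}\xi\Big(\Lambda+\sqrt{C|\mathcal S||\mathcal A|HK}\Big)\Big).$$
*If $P$ is known, the square-root term is absent.*

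**Proposition 2.** *Let $N\le\min\{D,H\}$, $\gamma\le1/2$ and $\delta=\xi\le1/16$. There are a known MDP with $D$ features and a baseline with the following property in the linear model. Suppose that a learner keeps all episodes safe with probability at least $1-\xi$, for all costs compatible with the baseline. Then for some such costs,*
$$\mathrm{Reg}_K\ge\frac{3H}4\min\Big\{K,\frac1{32\xi}\binom DN\Big\}.$$

The proofs are in Appendices E and F. For known $P$, $M=N\le\sqrt D$ and $K\ge\Lambda/\xi$, the two bounds agree up to a factor $O(\iota^2)$. We make no claim that step 1 of Algorithm 2 is computationally efficient.

## 6 RELATED WORK

**Confidence Bounds from Adaptive Data:** Inequality (1) is due to FSCL and follows the method of Russo and Van Roy (2013). For one linear function, out-of-sample control comes from the elliptical potential (Abbasi-Yadkori et al., 2011), which Chatterji et al. (2021) apply to trajectory labels. Counting misses is a one-sided form of the model of Li et al. (2008).

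The exponential eluder dimension of ReLU functions is known (Dong et al., 2021; Li et al., 2022), and Proposition 1(a) adapts that construction. Brukhim et al. (2023) improve on the eluder dimension for reward maximization, where the learner chooses its own queries. Chen et al. (2021) use hidden subsets for bandit lower bounds, as we do in Propositions 1(b) and 2.

**Safe Learning from Feedback:** Liu et al. (2026) and Chen et al. (2026) study expected constraints, and the latter obtain safe exploration using separate judgments for each constraint. Our labels do not reveal which constraint is responsible. Bennett et al. (2022) use state-action labels and a bounded disagreement coefficient. Sridharan and Yoo (2024) treat general unknown constraints through the eluder dimension. Episodic mixing with a baseline appears in Li et al. (2023), and our treatment of the kernel follows Jaksch et al. (2010).

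**Proof Techniques:** Multiplying residuals to eliminate an unknown mode is the hybrid decoupling polynomial of Vidal et al. (2003). Counting by the dimension of a tensor space is in the spirit of Lovász (1977). The lower bound of Theorem 2 borrows posterior exchangeability from Thompson sampling. It also borrows the use of orthogonal directions to freeze a martingale from stochastic localization (Eldan et al., 2022).

## 7 CONCLUSION

Trajectory feedback certifies a maximum of cumulative costs from below at every trajectory, although certifying it from above can take exponentially long. We determined the optimal dependence on the dimension for single and repeated labels, and showed that lower certificates suffice for safe exploration. The optimal dependence on the accuracy for single labels is left open.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

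Anonymous. Foundation of scalable constraint learning from human feedback. Manuscript under review.

A. Bennett, D. Misra, and N. Kallus. Provable safe reinforcement learning with binary feedback. arXiv:2210.14492, 2022.

H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

N. Brukhim, M. Dudík, A. Pacchiano, and R. Schapire. A unified model and dimension for interactive estimation. arXiv:2306.06184, 2023.

N. Chatterji, A. Pacchiano, P. Bartlett, and M. Jordan. On the theory of reinforcement learning with once-per-episode feedback. *NeurIPS*, 2021.

W. Chen, X. Huang, D. Ding, and S. Paternain. Provable zeroth-order safe exploration for reinforcement learning from human feedback. arXiv:2611.07561, 2026.

X. Chen, Y. Han, and Y. Wang. Adversarial combinatorial bandits with general non-linear reward functions. arXiv:2101.01301, 2021.

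K. Dong, J. Yang, and T. Ma. Provable model-based nonlinear bandit and reinforcement learning. *NeurIPS*, 2021.

R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap. *Probab. Theory Relat. Fields*, 2022.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

D. Li, R. Huang, C. Shen, and J. Yang. Near-optimal conservative exploration in reinforcement learning under episode-wise constraints. arXiv:2306.06265, 2023.

G. Li, P. Kamath, D. Foster, and N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.

L. Li, M. Littman, and T. Walsh. Knows what it knows: a framework for self-aware learning. *ICML*, 2008.

Q. Liu, A. Kline, and E. Wei. Policy gradient primal-dual method for safe reinforcement learning from human feedback. arXiv:2604.19024, 2026.

L. Lovász. Flats in matroids and geometric graphs. *Combinatorial Surveys*, 1977.

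D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

K. Sridharan and S. W. W. Yoo. Online learning with unknown constraints. arXiv:2403.04033, 2024.

R. Vidal, S. Soatto, Y. Ma, and S. Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. *IEEE CDC*, 2003.

## A PROOF OF PROPOSITION 1

**(a)** Take a deterministic chain with two actions at each step, so that trajectories are words in $\{0,1\}^H$. By Hoeffding's inequality, a Hamming ball of radius $H/4$ contains at most a fraction $e^{-H/8}$ of all words. Greedy selection thus gives at least $e^{H/8}$ words at mutual distance at least $H/4$. The generator lists them once each.

Let the true target be $\nu_0\equiv-H/8$. For a listed word $b$, the step costs $-1/8$ and $1/8-\mathbb I(a_h\ne b_h)$ give
$$\nu_b(\tau)=\max\{-H/8,\ H/8-\mathrm{dist}(\tau,b)\}.$$
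This equals $H/8$ at $b$ and $-H/8$ at all other listed words. The history before $b$ therefore has the same law under $\nu_0$ and $\nu_b$. Validity under $\nu_b$ forces the estimate at $b$ to be at least $H/8$ with probability at least $1-\zeta$. Under $\nu_0$ this is a miss.

**(b)** Take one state and $D$ actions. For each $N$-subset $J\subseteq[D]$, the generator presents a trajectory $\tau_J$ that uses only actions in $J$, each at least $\lfloor H/N\rfloor$ times. Let $\nu_0\equiv0$ and $\nu_J=\max_{a\in J}(-x_a)$. Then $\nu_J(\tau_J)<-\gamma$, while $\nu_J(\tau_{J'})=0$ for $J'\ne J$. The argument of (a) applies with the inequalities reversed. □

## B PROOF OF THEOREM 1

The first lemma explains why the two sides differ.

**Lemma 1.** *For each $d\in\mathcal H$ there is a symmetric tensor $p_d$ with $\|p_d\|^2\le(D+1)^M$ such that, for all $\tau$ and $|t|\le H$,*
$$\Big(\frac{(t-d(\tau))_+}G\Big)^M\le|\langle p_d,\psi(\tau,t)\rangle|\le\frac{|t-d(\tau)|}G.$$

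*Proof.* Let $p_d$ be the orthogonal projection of $\bigotimes_m\big((1,-\widehat c_m)/W\big)$ onto the symmetric tensors. Each factor has squared norm at most $D+1$, and
$$\langle p_d,\psi(\tau,t)\rangle=\prod_{m\in[M]}\frac{t-\langle\widehat c_m,x(\tau)\rangle}G.$$
All factors on the right lie in $[-1,1]$, and one equals $(t-d(\tau))/G$. This gives the upper bound. If $t\ge d(\tau)$, every factor is at least $(t-d(\tau))/G$, which gives the lower bound. □

**Lemma 2.** *Let $A_0=\lambda I$ and $A_i=A_{i-1}+z_iz_i^\top$ in dimension $\Lambda$, with $\lambda>0$ and $\|z_i\|\le1$. Then*
$$\prod_{i\le s}\big(1+\|z_i\|^2_{A_{i-1}^{-1}}\big)\le\Big(1+\frac s{\lambda\Lambda}\Big)^\Lambda.$$

*Proof.* The product equals $\det A_s/\det A_0$. Apply the AM–GM inequality to the eigenvalues of $A_s$, whose sum is at most $\lambda\Lambda+s$. □

*Proof of Theorem 1.* **(a)** We include a proof of (1), because the covering step must transfer the squared error as well as the risk.

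Fix $d:\mathcal T\to[-H,H]$. Put $e_k=d(\tau_k)-d^\star(\tau_k)$ and $g_k=y_k\ell'(y_kd^\star(\tau_k))$. We have $|g_k|\le L$. Optimality of $d^\star$ shows that $g_ke_k$ has nonnegative mean given the past and $\tau_k$. By Hoeffding's lemma,
$$\exp\Big(-\frac\sigma{L^2}\sum_{k\le K}\Big(g_ke_k+\frac\sigma2e_k^2\Big)\Big)$$
is a supermartingale.

Let $F_k(t)=\ell(y_kt)-\frac\sigma2(t-d^\star(\tau_k))^2$. Assumption 1 gives
$$F_k(d(\tau_k))-\ell(y_kd^\star(\tau_k))\ge g_ke_k+\frac\sigma2e_k^2 .$$
Take an $\alpha$-cover of $\mathcal H$, clipped to $[-H,H]$. By Ville's inequality and a union bound, with probability at least $1-\zeta$ every member $d$ of the cover satisfies
$$\sum_{k\le K}F_k(d(\tau_k))\ge K\mathfrak R_K(d^\star)-\frac{L^2}\sigma\log\frac{\mathcal N_\alpha}\zeta\qquad\text{for all }K.$$
By Assumption 1, $F_k'$ is nondecreasing, with $F_k'(-H)\ge-L$ and $F_k'(H)\le L$. Hence $F_k$ is $L$-Lipschitz. Passing from the cover to $\mathcal H$ costs at most $\alpha LK$, which proves (1).

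The upper bound in Lemma 1 gives
$$\|p_d\|_{V_K}^2\le1+\frac{KL_{2,K}(d,d^\star)}{G^2}.$$
The lower bound and the Cauchy–Schwarz inequality give
$$\Big(\frac{(d^\star(\tau)-d(\tau))_+}G\Big)^{2M}\le\langle p_d,\psi^\star(\tau)\rangle^2\le b_K(\tau)\|p_d\|^2_{V_K}.$$
Together with (1), these prove (2).

**(b)** Use $\min\{1,b\}\le2\log(1+b)$, Lemma 2 with $\lambda=(D+1)^{-M}$, and $(D+1)^M\le M!\Lambda$.

**(c)** By (1), $\Delta_K(d)\ge0$ for every $d\in\mathcal H$. Thus $d^\star\in\mathcal C_K$ and $\underline d_K\le d^\star$. Every $d\in\mathcal C_K$ has $\Delta_K(d)\le2\beta_K$. For $k\le K$, take the supremum of (2) over $\mathcal C_{k-1}$ at $\tau_k$. Since the left side is at most one, the $k$-th term of (3) is at most
$$\min\{1,b_{k-1}(\tau_k)\}\Big(1+\frac{4\beta_K}{\sigma G^2}\Big).$$
Summing and applying (b) finishes the proof. □

## C PROOF OF THEOREM 2

We hide an $n$-dimensional linear problem in one of $\binom n{N-1}$ regions. The generator keeps presenting trajectories that would be informative about that problem, yet reveal almost nothing about whether it is present.

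**Instance.** There is one state. The actions are $n$ keys $a\in[n]$, $2n$ probes $(i,\pm1)$ with $i\in[n]$, and one idle action. For an $(N-1)$-set $J$ of keys and $z\in\{0,\pm1\}^n$, the trajectory $\tau(J,z)$ plays each key of $J$ exactly $n$ times. Then, for each $i$, it plays $(i,z_i)$, or idles if $z_i=0$.

Let $\mu=10\gamma/(nH)$, so that $\mu H\le1$. The true target is $\nu_0\equiv0$. For $\theta\in[-1,1]^n$, define an alternative $\nu_{J,\theta}$ by the following $N$ costs, with unlisted entries equal to zero:

- for each $a\in J$, a cost equal to $-1$ on key $a$;
- one cost equal to $-1$ on keys outside $J$ and to $\pm\mu H\theta_i$ on probe $(i,\pm1)$.

If $J'\ne J$, all $N$ cumulative costs of $\tau(J',z)$ are nonpositive, and the one indexed by a key in $J\setminus J'$ is zero. If $J'=J$, the first $N-1$ equal $-n$ and the last is at least $-n$. Therefore
$$\nu_{J,\theta}(\tau(J',z))=\mathbb I(J'=J)\,\mu H\langle\theta,z\rangle.\tag{5}$$

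**Balanced directions.** Given $\theta,\bar\theta\in[-1,1]^n$, let $s\in\{\pm1\}^n$ be the sign vector of $\bar\theta$, with zeros assigned $+1$. Form the two classes $\{i:s_i\theta_i>0\}$ and $\{i:s_i\theta_i<0\}$, and give index $i$ the weight $|\bar\theta_i|$.

Select the whole lighter class, together with the shortest initial segment of the other class that reaches the same weight. Set $z_i=-\mathrm{sign}(\theta_i)$ on selected indices and $z_i=0$ elsewhere. The resulting $z=z(\theta,\bar\theta)$ satisfies
$$|\langle\bar\theta,z\rangle|\le1,\qquad-\langle\theta,z\rangle\ge\frac{\|\theta\|_1-|\langle s,\theta\rangle|}2.\tag{6}$$
The first bound holds because each weight is at most one. The second holds because one entire class is selected.

**Generator.** It devotes a block of $R=\lceil10^{-4}\mu^{-2}\rceil$ rounds to each $J$. Thus $K=R\binom n{N-1}$ is as large as claimed. After $j$ rounds of block $J$, with directions $z^{(l)}$ and labels $y_l$, let $\Pi_j$ be the law on $[-1,1]^n$ with density proportional to
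$$e^{-\|\theta\|^2/2}\prod_{l\le j}\big(1+\mu y_l\langle\theta,z^{(l)}\rangle\big).$$
Write $\bar\theta_j$ and $\Sigma_j$ for its mean and covariance. The generator draws $\theta'\sim\Pi_j$ and presents $\tau(J,z(\theta',\bar\theta_j))$.

Fix $J$ and $j<R$. Let $\mathbb Q$ be the law of the interaction when $\theta\sim\Pi_0$ and the target is $\nu_{J,\theta}$. By (5), $\Pi_j$ is the posterior of $\theta$ under $\mathbb Q$. Expectations below refer to $\mathbb Q$.

**The posterior mean stays small.** A density proportional to $e^{-\|\theta\|^2/2}$ times a log-concave function has covariance at most $I$ (Brascamp and Lieb, 1976). Hence $\Sigma_l\preceq I$ for all $l$. Bayes' rule gives
$$\bar\theta_l-\bar\theta_{l-1}=\frac{\mu y_l\Sigma_{l-1}z^{(l)}}{1+\mu y_l\langle\bar\theta_{l-1},z^{(l)}\rangle}.$$
By (6), the denominator is at least $1/2$. The means form a martingale starting at zero, so
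$$\mathbb E\|\bar\theta_j\|^2\le4j\mu^2n\le4\cdot10^{-4}n .$$

Let $s$ be the sign vector of $\bar\theta_j$. Using $\Sigma_j\preceq I$ and $n\ge10^4$,
$$\mathbb E|\langle s,\theta\rangle|\le\mathbb E\|\bar\theta_j\|_1+\sqrt n\le0.03n .$$
Under the prior, the $|\theta_i|$ are independent, with mean at least $1-e^{-1/2}>0.39$ and variance at most $1/4$. Thus $\mathbb E(0.39n-\|\theta\|_1)_+\le0.005n$.

By Markov's inequality, $|\langle s,\theta\rangle|+(0.39n-\|\theta\|_1)_+<0.19n$ with probability at least $4/5$. On that event, (5) and (6) give
$$\nu_{J,\theta}\big(\tau(J,z(\theta,\bar\theta_j))\big)<-\mu Hn/10=-\gamma .$$

**The estimate must be low.** By validity, the current estimate is below $-\gamma$ at $\tau(J,z(\theta,\bar\theta_j))$ with $\mathbb Q$-probability at least $4/5-\zeta$. Given the history and the current estimate, $\theta$ and $\theta'$ have the same law. So the same bound holds at the trajectory actually presented.

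**Transfer to the true target.** Consider the history up to this presentation. Its conditional laws under $\mathbb Q$ and under $\nu_0$ differ only for the $j$ labels of block $J$. Under $\nu_0$, these labels are fair signs. Under $\mathbb Q$, their conditional means are $\mu\langle\bar\theta_{l-1},z^{(l)}\rangle\in[-\mu,\mu]$.

A sign with mean $t$ has relative entropy at most $t^2$ from a fair sign. The chain rule bounds the total by $j\mu^2\le10^{-4}$, and Pinsker's inequality bounds TV by $0.01$. Under $\nu_0$, each round is therefore a miss with probability at least $4/5-1/4-0.01>1/2$. □

## D PROOF OF THEOREM 3

**Measurements.** Consider a call to Measure. Let $e$ be its error, and let $\bar g$ be the average of $y_i\ell'(y_id^\star(\tau))$. Assumption 1 gives $\bar ge+\sigma e^2\le0$, while optimality of $d^\star$ gives $(\mathbb E\bar g)e\ge0$. Hence $\sigma|e|\le|\bar g-\mathbb E\bar g|$.

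By Hoeffding's inequality, $|e|\le u$ with conditional probability at least $1-\zeta/(2K)$. There are at most $2K$ calls, and we work on the event that all of them succeed. Each stored value then satisfies $|\widehat t-d^\star(\tau)|\le\eta$. Also $\eta\le\gamma/8$, since $G\sqrt\kappa\le\gamma/2$ and $\Lambda,B\ge2$.

**Number of updates.** At an update, $d^\star(\tau)>\underline d(\tau)+3\gamma/4$, so $\widehat t>\underline d(\tau)+\gamma/2$. The definition of $\underline d$ then forces $\|\psi(\tau,\widehat t)\|_{V^{-1}}^2>B$. After $s$ updates, Lemma 2 gives
$$(1+B)^{r}\le1+rBQ,\qquad r=s/\Lambda .$$
This fails at $r=1+\epsilon$, because $(1+B)^{1+\epsilon}>2Q(1+B)>1+2BQ$. The function $r\mapsto(1+B)^r-1-rBQ$ is convex and vanishes at zero, so the inequality also fails for all larger $r$. Therefore $s<(1+\epsilon)\Lambda\le2\Lambda$.

**Validity.** Let $p=p_{d^\star}$. By Lemma 1, at all times
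$$\|p\|_V^2\le\frac{(D+1)^M}{BQ}+\frac{2\Lambda\eta^2}{G^2}=\frac\kappa B.$$
If $\|\psi(\tau,t)\|^2_{V^{-1}}\le B$, Lemma 1 and the Cauchy–Schwarz inequality give $((t-d^\star(\tau))_+/G)^{2M}\le\kappa$. This means $t\le d^\star(\tau)+\gamma/2$, so $\underline d\le d^\star$.

Finally, at a $\gamma$-miss the first measurement exceeds $\underline d(\tau)+7\gamma/8$, and the algorithm updates. □

## E PROOF OF THEOREM 4

**Lemma 3.** *If $P,P'\in\mathcal P$, the trajectory laws of any policy $\pi$ under $P$ and $P'$ are within $2\mathbb E^\pi w(T)$ in TV, where the expectation is under $P$.*

*Proof.* The kernels are within $w(s,a)$ of each other at each pair. Couple the two runs maximally, step by step. Along the run under $P$, write $w_h=w(s_h,a_h)$ and $Z_h=\sum_{i\le h}w_i$. The runs separate with probability at most
$$\mathbb P(Z_H>1)+\mathbb E\sum_hw_h\mathbb I(Z_h\le1).$$
Each term is at most $\mathbb E\min\{1,Z_H\}$. □

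*Proof of Theorem 4.* Call an epoch *sound* if $P\in\mathcal P$ and $\underline d\le d^\star$ at its start. An empirical law from $n$ samples has TV error above $u$ with probability at most $2^{|\mathcal S|}e^{-2nu^2}$. A union bound over pairs and $n\le HK$ shows that $P\in\mathcal P$ throughout, with probability at least $1-\zeta$. With Theorem 3, all epochs are sound with probability at least $1-2\zeta$.

**One epoch.** Condition on the start of a sound epoch. Let $q$ be the probability that a trial produces an update or heads. It is constant during the epoch, and $q\ge\mathbb E^\pi w(T)$.

Suppose that step 1 is feasible. Lemma 3 gives $\mathbb P^\pi(U)\le\delta+2q$. An unsafe trajectory outside $U$ has $d^\star-\underline d>\gamma$, so it triggers an update with probability at least $1/2$. Such trajectories thus have probability at most $2q$, and
$$\mathbb P^\pi(\nu(T)>0)\le\delta+4q.\tag{7}$$
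If step 1 is infeasible, (7) holds because $\pi=\pi_0$.

If the benchmark is feasible, its optimal policy paired with $P$ is feasible in step 1, since $\underline d\le d^\star$. Lemma 3 then gives
$$v^\star_\gamma-v^\pi\le4Hq.\tag{8}$$

**Safety.** An epoch survives more than $\iota/q$ trials with probability at most $e^{-\iota}=\zeta/K$. Outside an event of probability $\zeta$, we therefore have $jq\le\iota$ whenever step 2 is executed in a sound epoch. By (7), the risk of $\pi$ is then at most $\delta+u_j$. The risk of the episode is at most
$$\frac{\xi(\delta+u_j)+u_j(\delta-\xi)}{\xi+u_j}=\delta.$$

**Regret per epoch.** A sound epoch has at most $1/q$ trials in expectation. By (8), they contribute at most $4H$; this also holds if $q=0$. For each value of $j$, the expected number of baseline episodes is at most $u_j/\xi$, and each contributes at most $2H$.

Since $\sum_{j<K}u_j\le1+4\iota\log(eK)$, a sound epoch contributes $O(H\iota^2/\xi)$ in conditional expectation. Unsound epochs contribute at most $4HK\zeta\le4H$ in total.

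**Number of epochs.** The expected number of updates is at most $2\Lambda+K\zeta$. This settles the case of known $P$.

Otherwise, write $X=|\mathcal S||\mathcal A|$. Changes of counts end at most $\min\{K,X\log_2(2HK)\}=O(\sqrt{CXK})$ epochs. The expected number of heads is the expected sum of $w(\tau)$ over trials.

At most $\min\{K,HX\}\le\sqrt{HXK}$ trials visit a pair that has fewer than $H$ recorded visits. In any other trial, the $i$-th visit to $(s,a)$ satisfies $i\le4n(s,a)$, and so contributes at most $2\sqrt{C/i}$. Summing over visits and applying the Cauchy–Schwarz inequality over pairs gives at most $4\sqrt{CXHK}$.

The expected number of epochs is therefore $O(\Lambda+\sqrt{CXHK})$, and the regret bound follows. □

## F PROOF OF PROPOSITION 2

The actions are $0,1,\dots,D$, and the state records the time and the first action. In the first $N$ steps, action $a\ge1$ has the basis vector $e_a$ as its feature. All other features are zero. Every step has reward one if the first action is nonzero, and reward zero otherwise. The baseline always plays $0$.

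For $N$-subsets $J\subseteq[D]$, define
$$\nu_0=\frac\gamma N\sum_ax_a,\qquad\nu_J=\max_{a\in J}\,(\nu_0-2\gamma x_a).$$
All these targets have admissible costs, and the baseline is never unsafe under any of them. The targets $\nu_J$ and $\nu_0$ agree unless $x=\mathbf 1_J$, where $\nu_J=-\gamma$. Hence $v_\gamma^\star=H$ under $\nu_J$.

Let $K_0=\min\{K,\lfloor\binom DN/(16\xi)\rfloor\}$, and let $Z$ count the episodes among the first $K_0$ that have $x\ne0$. Under $\nu_0$ their trajectories are unsafe, so the safety requirement gives $\mathbb E_0Z\le2\xi K_0$. Consequently, for some $J$, the probability under $\nu_0$ of executing $x=\mathbf 1_J$ within $K_0$ episodes is at most $1/8$.

The interactions under $\nu_0$ and $\nu_J$ can be coupled to agree until that happens. Thus
$$\mathbb E_JZ\le2\xi K_0+K_0/8\le K_0/4 .$$
Under $\nu_J$, each episode with $x=0$ has regret $H$, and no episode has negative regret. So $\mathrm{Reg}_K\ge3HK_0/4$. The claim follows from $\lfloor t\rfloor\ge t/2$ for $t\ge1$. □
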